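# The Asymptotically Exact Privacy Cost of Per-Marker Statistics on Correlated Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A biomarker study publishes one statistic for each of $m$ markers measured on the same $n$ people. Backes et al. proposed that membership attacks on such a study are governed by $\sqrt m/n$. They compared two defenses and left the theory of noisy statistics and correlated markers open. We determine what the best possible defense achieves, including the leading constant.

Fix a per-marker task with compact value and report spaces and a continuous loss, and a bound $D>0$ on the expected average loss. As $m,n\to\infty$, the smallest Gaussian differential privacy parameter of a mechanism that meets this bound on every pool is $(\kappa(D)+o(1))\sqrt m/n$. Privacy refers to adding or removing one person, with an additive slack $\delta$ satisfying $n\delta\to0$ and $\log(1/\delta)=o(m)$. The constant $\kappa(D)$ is given by a Fisher-information game about a single marker in a stratified population. An additive membership attack proves the lower bound. A mechanism that balances the participants' privacy spending attains it, even for adaptively chosen markers. We solve the game for two-way decisions on finite alphabets as $D\to0$. We also show that correlation can raise the constant by an unbounded factor, and that treating markers separately can be suboptimal by an unbounded factor.

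**Keywords:** Membership inference; Differential privacy; Composition; Fisher information

## 1. INTRODUCTION

Homer et al. [15] showed that summary statistics can reveal who took part in a study. Backes et al. [4] demonstrated the same threat for real-valued microRNA expressions. For released means, they proposed a relation between the false-positive rate $\alpha$ and the power $\beta$ of the best attack:
$$z_\alpha+z_{1-\beta}\approx\sqrt{2m/n^2},\qquad z_x=\Phi^{-1}(1-x),\tag{1}$$
where $\Phi$ is the standard normal distribution function. They then evaluated noise addition and the hiding of markers as defenses.

For exact means of independent markers with a known reference population, the right-hand side should be $\sqrt{m/n}$ [3, 19]. (The derivation of (1) lets the victim enter the pool mean under the null hypothesis too.) A curator, however, needs to know something else: how strong is the best attack against the *best defense* that keeps the release useful? We show that a relation of the form (1) answers this question.

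**Contributions.** Our results concern a fixed task with continuous loss on compact spaces, a fixed bound $D>0$ on the expected average loss, and large $m$ and $n$.

First, we prove that the optimal relation is
$$z_\alpha+z_{1-\beta}\le(\kappa(D)+o(1))\sqrt{m/n^2},$$
up to a slack $\delta$ in the power, where $n\delta\to0$ and $\log(1/\delta)=o(m)$. The optimum is over all mechanisms, and nothing is assumed about dependence between markers. The formula for $\kappa$ involves neither $m$ nor $n$. For standard $(\varepsilon,\delta)$-differential privacy with fixed $\varepsilon$ and $\log m\ll\log(1/\delta)\ll m$, it determines the required pool size within a factor of two whenever $\kappa>0$.

Second, we identify the effect of correlation. The worst pools consist of finitely many subpopulations, each with independent markers. A second constant $\kappa_1$ governs a single such population, and $\kappa/\kappa_1$ is unbounded over tasks.

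Third, we show that composing per-marker mechanisms is not optimal. For majority calls, the factor lost in pool size can approach $\pi/2$. Over all tasks it is unbounded.

**Organization.** Section 2 gives the model and the main theorem. Section 3 presents the attack. Section 4 presents the matching mechanism and evaluates the constant. Section 5 discusses related work, and Section 6 concludes.

## 2. PRELIMINARIES

### 2.1 Release Tasks

A *task* consists of compact metric spaces $\mathcal X$ of values and $\mathcal A$ of reports, together with a continuous loss $\ell:\mathcal P(\mathcal X)\times\mathcal A\to[0,\infty)$. Here $\mathcal P(\mathcal X)$ is the set of probability measures with the weak topology. The loss is measured relative to the best report, so $\min_a\ell(P,a)=0$ for every $P$.

Examples on $\mathcal X=[0,1]$ are means, variances, and whole distributions under Wasserstein loss. Another is the noise-to-mean ratio of [4], with its denominator bounded away from zero. Hiding a marker is modeled by an extra report $\perp$ with a fixed loss.

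A *pool* is a finite multiset of profiles in $\mathcal X^m$, and $\hat P_j$ is the empirical law of its $j$-th marker. A *mechanism* maps pools to random reports $Y\in\mathcal A^m$. It is *$D$-accurate* if
$$\mathbb E\,\frac1m\sum_{j=1}^m\ell(\hat P_j,Y_j)\le D$$
for every pool of size $n$. It is *$D$-accurate for independent markers* if this holds whenever the $n$ profiles are drawn independently from a product law, with the expectation also taken over the pool.

In the *adaptive model*, participants have arbitrary records. After seeing $Y_1,\dots,Y_{j-1}$, an analyst defines marker $j$ as any measurable function from records to $\mathcal X$. The mechanism must answer at once, and its guarantees must hold for every analyst.

### 2.2 Threat Model

The adversary knows the victim's profile, the parameters of the population, and the release. Under hypothesis *in*, the pool consists of the victim and $n-1$ others. Under hypothesis *out*, the victim is absent. The adversary does not see the other profiles.

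### 2.3 Differential and Membership Privacy

Let $G_\mu(\alpha)=\Phi(\Phi^{-1}(\alpha)+\mu)$. The inequality $\beta\le G_\mu(\alpha)$ is the same as $z_\alpha+z_{1-\beta}\le\mu$.

**Definition 1.** A mechanism $M$ is *$(\mu,\delta)$-private* if, for all pools $T,T'$ that differ by adding or removing one person and all events $E$,
$$\Pr[M(T')\in E]\le G_\mu(\Pr[M(T)\in E])+\delta.$$

This is Gaussian differential privacy [9] with additive slack. Since $G_\mu$ is concave, it implies $\beta\le G_\mu(\alpha)+\delta$ for every adversary of Section 2.2.

### 2.4 The Privacy Constant of a Task

A *scenario* consists of a finite set $F\subseteq\mathcal X$, positive weights $\omega_1,\dots,\omega_L$ summing to one, and a probability measure $\nu$ on $\Theta=\mathcal P(F)^L$. A point $\theta\in\Theta$ lists the law of one marker in each of $L$ strata. The overall law is $\bar\theta=\sum_s\omega_s\theta_s$.

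A *channel* is a finite family $(q_a)_{a\in A}$, with $A\subseteq\mathcal A$, of positive smooth functions that sum to one. They are defined on a neighborhood of $\Theta$ in its affine hull. Let $\nabla_{s,x}$ be the derivative in which $\theta_s$ moves in the direction $e_x-\theta_s$, where $e_x$ is the point mass at $x$. Set
$$R(q)=\int\sum_aq_a(\theta)\,\ell(\bar\theta,a)\,d\nu,\qquad J_s(q)=\frac1{\omega_s^2}\int\sum_{x,a}\theta_s(x)\frac{(\nabla_{s,x}q_a)^2}{q_a}\,d\nu .$$
Thus $R$ is the loss, and $J_s$ is the scaled Fisher information about a typical member of stratum $s$.

**Definition 2.**
$$\kappa(D)^2=\sup_{\text{scenarios}}\ \inf_{q:\,R(q)\le D}\ \max_sJ_s(q).$$
The constant $\kappa_1(D)$ is defined in the same way with $L=1$.

**Theorem 1.** *Fix a task and $D>0$. Let $m,n\to\infty$ with $n\delta\to0$ and $\log(1/\delta)=o(m)$. The infimum of the $\mu$ for which a $D$-accurate $(\mu,\delta)$-private mechanism exists is*
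$$(\kappa(D)+o(1))\frac{\sqrt m}{n}.$$
*The same holds in the adaptive model. If accuracy is required only for independent markers, the constant is $\kappa_1(D)$.*

Some upper limit on $\delta$ is necessary. Answering from a subsample taken at rate $\delta$ is $(0,\delta)$-private, and it is accurate for fixed markers when $n\delta\to\infty$.

We use the following minimax theorem [13]. If $f(u,v)$ is continuous and affine in $u$ on a compact convex set, and convex in $v$ on a convex set, then $\max_u\inf_vf=\inf_v\max_uf$.

**Lemma 1.** *The functions $\kappa$ and $\kappa_1$ are finite, non-increasing and continuous on $(0,\infty)$. In every scenario, with $\lambda$ ranging over probability vectors,*
$$\inf_{R(q)\le D}\max_sJ_s(q)=\max_\lambda\inf_{R(q)\le D}\sum_s\lambda_sJ_s(q).\tag{2}$$

*Proof.* Choose a finite $A$ with $\min_{a\in A}\ell(P,a)\le D/4$ for all $P$. By Stone–Weierstrass, each $\ell(\cdot,a)$ is within $D/4$ of a polynomial $f_a$ in finitely many integrals of continuous functions. For large $t$, the channel $q_a\propto e^{-tf_a(\bar\theta)}$ has $R\le D$. It satisfies $|\nabla_{s,x}\log q_a|\le C\omega_s$ with $C$ independent of the scenario. This proves finiteness.

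Under mixtures of channels, $R$ is affine and $J_s$ is convex. Hence $\kappa^2$ and $\kappa_1^2$ are convex in $D$, and therefore continuous. Monotonicity is clear, and (2) is the minimax theorem. □

## 3. MEMBERSHIP INFERENCE ATTACK

Like the attacks in [4, 15], ours adds up one score per marker. The scores do not depend on the mechanism.

### 3.1 The Additive Score

**Theorem 2.** *Let $0<K<\kappa(D)^2$. There are a random stratified population and, for each stratum, an additive score $S$ with the following property. For all large $n$, all $m$ and every $D$-accurate mechanism, a victim in some stratum has*
$$|S|\le\frac{Cm}n,\qquad\mathbb E_{\rm out}e^S=1,\qquad\mathbb E_{\rm in}S\ge\frac{Km}{2n^2},\tag{3}$$
*where $C$ depends only on the task, $D$ and $K$. If $K<\kappa_1(D)^2$, one stratum suffices, and accuracy is needed only for independent markers.*

*Proof.* By Lemma 1, there are $\sigma>0$ and a scenario in which every channel with $R\le D+\sigma$ has $\max_sJ_s>K$. For the last assertion, take $L=1$.

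**The population.** Let $U$ have a smooth density with compact support in the relative interior of $\Theta$. For a small $\eta>0$, put
$$\theta'=(1-\eta)\theta+\eta U.\tag{4}$$
For each marker $j$, independently draw $\theta_j\sim\nu$ and $U_j$, and form $\theta_j'$. Stratum $s$ contributes $n_s=\omega_sn+O(1)$ participants. Their entries at marker $j$ are drawn independently from $\theta'_{j,s}$.

The adversary rounds each $Y_j$ to a finite net $A\subseteq\mathcal A$. With probability $\eta$, it then replaces the result by a uniform element of $A$. Call the outcome $\tilde Y_j$. We have $\mathbb E\|\hat P_j-\bar\theta_j\|_1\le2\eta+O(n^{-1/2})$. So we can fix $\eta$ and $A$ such that, for large $n$, every $D$-accurate mechanism satisfies
$$\frac1m\sum_j\mathbb E\,\ell(\bar\theta_j,\tilde Y_j)\le D+\sigma.\tag{5}$$

**A class containing every mechanism.** Let $\mathcal C$ consist of the channels $q(\theta)=\mathbb E_U\,r(\theta')$ with $R(q)\le D+\sigma$, where $r:\Theta\to\mathcal P(A)$ is measurable and $r_a\ge\eta/|A|$. Given a mechanism, define the polynomials
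$$r_a(z)=\frac1m\sum_j\sum_{c\in F^n}\Pr[\tilde Y_j=a\mid\text{column }j=c]\prod_{i=1}^nz_{s(i)}(c_i),\tag{6}$$
where $s(i)$ is the stratum of participant $i$. The columns are independent, so $r_a(z)$ is the average over $j$ of $\Pr[\tilde Y_j=a\mid\theta_j'=z]$. By (5), the resulting channel $q$ lies in $\mathcal C$.

**The score.** The class $\mathcal C$ is convex. The functions $r$ form a weak\* compact set, and $q$ is an integral of $r$ against a smooth kernel. Weak\* convergence of $r$ therefore gives bounded pointwise convergence of $q$ and its first derivatives. Hence $\max_sJ_s$ attains its minimum $K'>K$ over $\mathcal C$ at some $q^*$. Put
$$h_s(\theta,x,a)=\frac{\nabla_{s,x}q_a^*}{\omega_sq_a^*},\qquad\Gamma_s(q)=\int\sum_{x,a}\theta_s(x)\Big(\frac2{\omega_s}h_s\nabla_{s,x}q_a-h_s^2q_a\Big)d\nu .$$
The derivative of $J_s$ at $q^*$ in the direction $q-q^*$ is $\Gamma_s(q)-J_s(q^*)$. By minimality, it is nonnegative for some $s$ with $J_s(q^*)=K'$. For this stratum, $\Gamma_s(q)\ge K'$.

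Let the victim belong to this stratum and have entries $x_j$. Define
$$g_j=(1-\eta)\frac{\theta_{j,s}(x_j)}{\theta'_{j,s}(x_j)}\,h_s(\theta_j,x_j,\tilde Y_j),\qquad S=\sum_j\log\Big(1+\frac{g_j}n\Big).$$
Since $\theta'\ge(1-\eta)\theta$, the $g_j$ are bounded, which gives the first claim in (3).

Under *out*, condition on the parameters and on $\tilde Y$. The $g_j$ are then independent. They have mean zero because $\sum_x\theta_s(x)\nabla_{s,x}=0$. This gives the second claim.

**The mean under *in*.** Let $r_a^x$ be the average in (6), conditioned also on the victim's entry being $x$. For a zero-sum direction $v$ in block $s$, symmetry among the stratum's members gives $\partial_vr_a=n_s\sum_xv(x)r_a^x$. Also, $\partial_vq_a(\theta)=(1-\eta)\mathbb E_U\partial_vr_a(\theta')$. Taking $v(x)=\theta_s(x)h_s(\theta,x,a)$ yields
$$\frac1m\sum_j\mathbb E_{\rm in}g_j=(1-\eta)\,\mathbb E\sum_{x,a}\theta_s(x)h_s\,r_a^x(\theta')=\frac1{n_s}\int\sum_{x,a}\theta_s(x)h_s\nabla_{s,x}q_a\,d\nu .$$

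Given $\theta'_j$, the $n_s$ entries of the stratum are independent. The centered conditional expectations of an event given each single entry are therefore orthogonal. Bessel's inequality gives $n_s\sum_x\theta_s'(x)(r_a^x-r_a)^2\le1$. Using this and $(1-\eta)^2\theta_s(x)^2/\theta_s'(x)\le\theta_s(x)$, we obtain
$$\frac1m\sum_j\mathbb E_{\rm in}g_j^2\le\int\sum_{x,a}\theta_s(x)h_s^2q_a\,d\nu+O(n^{-1/2}).$$
Expanding the logarithm now gives
$$\mathbb E_{\rm in}S\ge\frac m{2n^2}\big(\Gamma_s(q)-O(n^{-1/2})\big),$$
uniformly over mechanisms. Since $\Gamma_s(q)\ge K'>K$, the third claim follows. □

### 3.2 The Power of the Attack

*Proof of the lower bound in Theorem 1.* Suppose every test $\{S>t\}$ obeys $\beta\le G_\mu(\alpha)+\delta$. Under *out*, $S$ has the law of $\psi(Z)$, where $Z$ is standard normal and $\psi$ is non-decreasing and bounded by $Cm/n$. Then
$$\Pr{}_{\rm in}[S>t]\le\Pr[\psi(Z+\mu)>t]+\delta .$$
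Integrate over $t$ and use the entropy inequality $\mathbb E\psi(Z+\mu)\le\mu^2/2+\log\mathbb Ee^{\psi(Z)}$. By (3),
$$\frac{Km}{2n^2}\le\frac{\mu^2}2+\frac{2Cm\delta}n .$$
The last term is $o(m/n^2)$. Let $K$ increase to $\kappa(D)^2$, or to $\kappa_1(D)^2$ for independent markers. An adaptive mechanism can be run on fixed markers, so it obeys the same bound. □

The lower bound thus holds even for a curator who only wants to resist these threshold tests.

## 4. MEMBERSHIP PROTECTION

Definition 2 controls the *average* leakage within a stratum, whereas differential privacy must protect every person in every pool. Our mechanism closes this gap by keeping an account for each person and grouping people by how much they have spent. It then spares the groups that have spent most. True spending depends on the private data, so it is estimated from occasional noisy audits.

### 4.1 The Balancing Mechanism

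**Theorem 3.** *Let $K>\kappa(D)^2$. There is $c>0$ such that, for all large $m$ and $n$, some mechanism in the adaptive model is $D$-accurate and $(\sqrt{Km}/n,\,e^{-cm})$-private. If $K>\kappa_1(D)^2$, the same privacy is achievable with $D$-accuracy for independent markers.*

This gives the upper bound in Theorem 1. We prove both assertions together. In the independent case, read $\kappa_1$ for $\kappa$.

**Constants.** By Lemma 1, we can choose $\sigma>0$ and $K_0<K$ such that $D'=D-3\sigma$ satisfies
$$D'>\sigma,\qquad\kappa(D'-\sigma)^2<K_0,\qquad D'K/K_0\le D'+\sigma .$$
Round all values to a finite set $F$, fine enough to change every loss by at most $\sigma$. Choose $\eta\in(0,1)$ so that $\kappa(D'-\sigma)^2<(1-\eta)^2K_0$, and so that changing $P$ by at most $\eta$ in total variation changes $\ell$ by less than $\sigma$.

Set $\gamma=(K-K_0)/7$ and $K_1=K_0+3\gamma$. Choose $\rho$, and then $L$, so large that
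$$\frac{2e^{-\rho\gamma}}\eta<\frac\sigma{\sigma+\max\ell},\qquad e^{\rho K_1/L}(K_0+\gamma)<K_0+2\gamma.\tag{7}$$

**Strata and rules.** A person whose account is $u<K_1$ belongs to stratum $s=1+\lfloor Lu/K_1\rfloor$, which has weight $y_s=e^{\rho(s-1)K_1/L}$. A person with $u\ge K_1$ is *retired* and belongs to stratum $0$.

The *table* of a marker has entries
$$\tau(s,x)=\frac1n\,\#\{\text{participants in stratum }s\text{ with value }x\}.$$
Here $n$ is the public target size, whatever the size of the actual pool. We write $w_s$ for the row sums and $\bar\tau$ for the sum of the rows.

A *rule* is a smooth map $Q$ from all real tables to laws on a finite set of reports. It must ignore row $0$, be bounded away from zero, and have bounded first and second derivatives. Its *costs* are
$$c_Q(\tau,s,x)=\sum_a\frac1{Q_a}\Big(\frac{\partial Q_a}{\partial\tau(s,x)}\Big)^2,\qquad c_Q^\star(\tau)=\frac{K_0}{D'}\sum_aQ_a(\tau)\,\ell(\bar\tau,a).$$
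The second formula applies to probability tables, and we extend it to all tables by nearest-point projection. Both costs are bounded and uniformly continuous. Define
$$H_Q(y,\tau)=y\big(c_Q^\star(\tau)-K_0\big)+\sum_{s\ge1}y_s\sum_x\tau(s,x)\big(c_Q(\tau,s,x)-K_0\big).$$

A probability table is *admissible* if $w_0\le\eta$. In the independent case we also require that $\tau(s,x)=w_s\theta(x)$ for some law $\theta$. Distances below are in $\ell_1$.

**Lemma 2.** *There are a finite set $\mathcal Q$ of rules and $\zeta>0$ with the following property. Each pair $(y,\hat w)\in[1,e^{\rho K_1}]\times\mathbb R^{L+1}$ can be assigned a rule $Q\in\mathcal Q$ such that $H_Q(y,\tau)\le0$ whenever $\tau$ is within $\zeta$ of an admissible table whose row sums are within $\zeta$ of $\hat w$.*

*Proof.* Fix $y$ and a probability vector $w$ with $w_0\le\eta$. Let $\mathcal T_w$ be the compact set of admissible tables with row sums $w$, and let $\Pi$ be a probability measure on it.

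The rows $s\ge1$ with $w_s>0$ define a scenario, with $\omega_s=w_s/(1-w_0)$ and $\theta_s=\tau(s,\cdot)/w_s$. Take a channel for it with $R\le D'-\sigma$ and all $J_s\le(1-\eta)^2K_0$. Apply this channel to these rows, each divided by its own sum. A smooth cutoff in these rows, equal to one near $\mathcal T_w$, extends the result to a rule $Q$.

On $\mathcal T_w$ we have $\partial/\partial\tau(s,x)=w_s^{-1}\nabla_{s,x}$. Therefore
$$\int\sum_x\tau(s,x)c_Q(\tau,s,x)\,d\Pi=\frac{w_sJ_s}{(1-w_0)^2}\le w_sK_0 .$$
In the independent case, apply a one-stratum channel to the normalized sum of rows $1,\dots,L$. The same identity then holds with $J_1$.

In both cases $\bar\tau$ and $\bar\theta$ are within $\eta$ in total variation, so $\int c_Q^\star\,d\Pi<K_0$. Thus $\int H_Q\,d\Pi<0$. Since $H_Q$ is convex in $Q$, the minimax theorem gives a single rule with $\max_{\mathcal T_w}H_Q(y,\cdot)<0$.

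The sets $\{(y,w):H_Q(y,\cdot)<-1/k\text{ on }\mathcal T_w\}$, indexed by $Q$ and $k\in\mathbb N$, therefore cover the compact space of pairs $(y,w)$. They are open, because their complements are projections of compact sets. Take a finite subcover. Choose $2\zeta$ below its Lebesgue number, and small enough that moving a table by $\zeta$ cannot exhaust any of the finitely many margins $1/k$. □

Let $B\ge1$ bound all costs of rules in $\mathcal Q$. "Noise" will mean independent Laplace variables of scale $b$ added to each coordinate. Choose $b$ so small that:

- adding noise to any table changes the expectation of each cost by at most $\gamma/2$;
- noise moves $w$ by more than $\zeta$ with probability less than $\gamma e^{-\rho K_1}/(2B)$.

Finally, choose $\xi\in(0,1)$ with $5\xi/b^2\le\gamma$.

**The mechanism.** Start all personal accounts, and a loss account $v$, at zero. Let $\hat w$ be $w$ plus noise. For $j=1,\dots,m$:

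1. Let $\tau_j$ be the table of marker $j$, and let $Q$ be the rule assigned to $(e^{\rho\min(v,K_1)},\hat w)$. Publish $Y_j\sim Q(\tau_j)$.
2. With probability $\xi$, perform an *audit*:
   - Let $\hat\tau$ be $\tau_j$ plus noise.
   - Add $c_Q(\hat\tau,s,x)/(\xi m)$ to the account of each person in stratum $s$ with value $x$.
   - Add $c_Q^\star(\hat\tau)/(\xi m)$ to $v$.
   - Recompute the strata, and let $\hat w$ be the new $w$ plus fresh noise.

### 4.2 Analytical Results

We need a composition bound in which the privacy cost may depend on the data.

**Lemma 3.** *Fix positive $C,c,\gamma,K$. Let $P,P'$ be laws of a sequence with at most $Cm$ steps. Suppose that their conditional laws $P_i,P_i'$ given the past satisfy $|\log(dP_i'/dP_i)|\le C/n$. Put $V=2\sum_i\mathrm{KL}(P_i\|P_i')$, and suppose that*
$$P\big[V>(K-\gamma)m/n^2\big]\le e^{-cm}.$$
*Then there is $c'>0$ such that, for large $m,n$ and $\mu=\sqrt{Km}/n$, every event satisfies $P'(E)\le G_\mu(P(E))+e^{-c'm}$.*

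*Proof.* We use Skorokhod's embedding. Let $W_t=e^{Z_t-t/2}$, where $Z$ is a Brownian motion. Under $P_i$, the ratio $\Lambda_i=dP_i'/dP_i$ has mean one, so its law is a mixture of mean-one laws on at most two points. Draw such a pair of points, and run $W$ until its ratio to its current value reaches one of them. Then sample step $i$ conditionally on $\Lambda_i$ having this value.

This produces a sequence with law $P$ and a stopping time $t^*=\sum_it_i$ with $W_{t^*}=dP'/dP$. Optional stopping for $\log W$ gives $\mathbb E[t_i\mid\text{past}]=2\,\mathrm{KL}(P_i\|P_i')$.

Each $t_i$ is at most the exit time of $Z_t-t/2$ from $[-C/n,C/n]$. In any time interval of length $C^2/n^2$, this process exits with probability at least $\Phi(-2)$. So the $n^2t_i$ have uniformly exponential conditional tails. The martingale Chernoff bound gives $\Pr[t^*-V>\gamma m/n^2]=e^{-\Omega(m)}$, and hence $\Pr[t^*>\mu^2]=e^{-\Omega(m)}$.

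For $y\ge0$, optional stopping for the submartingale $(W_t-y)_+$ gives
$$P'(E)-yP(E)\le\mathbb E(W_{t^*}-y)_+\le\mathbb E(W_{\mu^2}-y)_++e^{C^2m/n}\Pr[t^*>\mu^2].$$
The last term is $e^{-\Omega(m)}$ for large $n$. By the Neyman–Pearson lemma, $\inf_y\{y\alpha+\mathbb E(W_{\mu^2}-y)_+\}=G_\mu(\alpha)$. □

*Proof of Theorem 3.*

**Privacy.** Fix the analyst's randomness and two neighboring pools, in either order. Consider the transcript of all reports, audit coins and noisy quantities.

A person's account is a function of this transcript and that person's own record. So, given the past, everyone common to the two pools has the same stratum in both. The two tables differ by $1/n$ in one cell, and the row sums differ by $1/n$ in one entry. All conditional log-likelihood ratios are thus $O(1/n)$.

Each noisy quantity contributes at most $1/(bn)^2$ to $V$. Except with probability $e^{-\Omega(m)}$, there are at most $2\xi m$ audits. The noisy quantities then contribute at most $\gamma m/n^2$ in total.

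Let $s_j$ and $x_j$ be the stratum and value of the differing person, and let $\tau_j$ be the table of the first pool. By Taylor expansion, report $j$ contributes $c_Q(\tau_j,s_j,x_j)/n^2+O(n^{-3})$.

This person's account is defined whether or not the person is in the pool. It never exceeds $K_1+B/(\xi m)$, because retired people have cost zero. Its increment at step $j$ is at most $B/(\xi m)$ and has conditional mean at least $(c_Q(\tau_j,s_j,x_j)-\gamma/2)/m$. By Azuma's inequality, except with probability $e^{-\Omega(m)}$,
$$\frac1m\sum_jc_Q(\tau_j,s_j,x_j)\le K_1+\frac{3\gamma}2+o(1).$$
Altogether $Vn^2/m\le K_0+\frac{11}2\gamma+o(1)\le K-\gamma$, and Lemma 3 applies.

**Accuracy.** For a pool of size $n$ with accounts $u_i$, consider
$$\Psi=e^{\rho v}+\frac1n\sum_{i=1}^ne^{\rho u_i},$$
which starts at $2$. Stop the analysis after the first step at which $\Psi\ge\eta e^{\rho K_1}$. Until then, $w_0<\eta$ and $v<K_1$.

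Call a step *bad* if the current $\hat w$ is more than $\zeta$ from $w$. In the independent case, also call it bad if $\tau_j$ is more than $\zeta$ from the table $w_sP_j(x)$, where $P_j$ is the law of the rounded marker. This second event has probability $O(n^{-1/2})$, because marker $j$ is independent of the current strata. The audit coins are independent of the noise, so each step is bad with probability at most $\gamma e^{-\rho K_1}/(2B)$.

Put $y=e^{\rho v}$ and $\phi=\exp(\rho K_1/L+\rho B/(\xi m))$. An increment $\Delta$ to an account in stratum $s\ge1$ raises $e^{\rho u}$ by at most $\rho\phi y_s\Delta$. The same bound holds for $v$ with $y$ in place of $y_s$. Since $y+\sum_{s\ge1}y_sw_s\le\Psi$, the conditional expected increase of $\Psi$ at step $j$ is at most
$$\frac{\rho\phi}m\Big(H_Q(y,\tau_j)+(K_0+\gamma/2)\Psi\Big).$$
By Lemma 2, $H_Q\le0$ unless the step is bad. At a bad step, $H_Q\le Be^{\rho K_1}$.

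Since $\Psi\ge1$, the expectation of the stopped potential grows by a factor of at most $1+\rho\phi(K_0+\gamma)/m$ per step. For large $m$, (7) bounds its final value by $2e^{\rho(K_0+2\gamma)}$. By Markov's inequality, we stop with probability at most $2e^{-\rho\gamma}/\eta$. By (7), steps after stopping contribute at most $\sigma$ to the expected average loss.

The stopped account $v$ is at most $K_1+o(1)$. Its increments have conditional mean at least $(c_Q^\star(\tau_j)-\gamma/2)/m$. So the steps up to stopping contribute at most
$$\frac{D'}{K_0}\big(K_1+\gamma/2+o(1)\big)\le D'+\sigma .$$
Including the rounding, the total is at most $D'+3\sigma=D$. □

This completes the proof of Theorem 1. The same constant also controls standard differential privacy.

**Corollary 1.** *Fix $\varepsilon>0$ and suppose $\kappa(D)>0$. Let $m\to\infty$ with $\log m=o(\log(1/\delta))$ and $\log(1/\delta)=o(m)$. Let*
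$$n\sim t\,\kappa(D)\sqrt{2m\log(1/\delta)}\,/\,\varepsilon .$$
*For large $m$, a $D$-accurate $(\varepsilon,\delta)$-differentially private mechanism exists if $t>1$, and none exists if $0<t<1/2$.*

*Proof.* For $t>1$, use Theorem 3 with $K<t^2\kappa(D)^2$, together with $G_\mu(\alpha)\le e^\varepsilon\alpha+\Phi(\mu/2-\varepsilon/\mu)$.

For the converse, we repeat records as in [21]. Fix $t'\in(4t^2,1)$ and put $k=\lfloor t'\log(1/\delta)/\varepsilon\rfloor=o(n)$. Repeat each of $\lfloor n/k\rfloor$ profiles $k$ times, and pad with fewer than $k$ fixed profiles. The resulting mechanism is $(D+o(1))$-accurate. By group privacy, it is $(k\varepsilon,m^{-\omega(1)})$-differentially private.

The score of Theorem 2 then has $\Pr_{\rm in}[S>z]\le e^{k\varepsilon-z}+m^{-\omega(1)}$, so $\mathbb E_{\rm in}S\le k\varepsilon+2$. By (3) and Lemma 1,
$$(\kappa(D)^2-o(1))\frac{mk^2}{2n^2}\le k\varepsilon+2 .$$
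This forces $t'\le4t^2$, a contradiction. □

### 4.3 Two-Way Decisions and the Effect of Correlation

Let $\mathcal X$ be finite and $\mathcal A=\{0,1\}$. Let $\mathcal H_a=\{P:\ell(P,1-a)>0\}$ be the set where report $a$ is required. Assume that $\mathcal H_0$ and $\mathcal H_1$ are non-empty and have disjoint closures.

The Fisher–Rao distance is $d(P,P')=2\arccos\sum_x\sqrt{P(x)P'(x)}$. It satisfies $d\ge2\arcsin\mathrm{TV}$. Define
$$d_*=\inf\Big\{\sum_s\omega_s\,d(\theta^0_s,\theta^1_s):\ \bar\theta^0\in\mathcal H_0,\ \bar\theta^1\in\mathcal H_1\Big\}>0,$$
where the infimum also ranges over $L$ and $\omega$. Let $d_1$ be the same infimum with $L=1$.

**Theorem 4.** *As $D\downarrow0$, $\kappa(D)$ increases to $\pi/d_*$ and $\kappa_1(D)$ increases to $\pi/d_1$.*

*Proof.* Write $q_1=\sin^2(\psi/2)$ with $\psi\in(0,\pi)$, and put $|\nabla_s\psi|^2=\sum_x\theta_s(x)(\nabla_{s,x}\psi)^2$. Then $\omega_s^2J_s=\int|\nabla_s\psi|^2d\nu$.

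For the lower bound, take $\theta^0,\theta^1$ as in the definition of $d_*$. Join them by a path on $[0,1]$ along which each $\sqrt{\theta_s}$ follows a great circle at constant speed. Let $\nu$ put mass $\eta$ on each endpoint and spread the rest uniformly in time along the path.

As $D\to0$, the constraint $R\le D$ forces $\psi$ to tend to $0$ and $\pi$ at the two endpoints. By Cauchy–Schwarz,
$$\pi-o(1)\le\sum_sd(\theta_s^0,\theta_s^1)\int_0^1|\nabla_s\psi|\,dt\le\sum_s\omega_sd(\theta_s^0,\theta_s^1)\sqrt{\frac{J_s}{1-2\eta}} .$$
Now let $\eta\to0$ and optimize the endpoints.

For the upper bound, fix a scenario and $\lambda$ as in (2). At the cost of a factor arbitrarily close to one, assume all $\lambda_s>0$. Give $\Theta$ the metric
$$\Big(\sum_s\omega_s^2\,d(\theta_s^0,\theta_s^1)^2/\lambda_s\Big)^{1/2}.$$
By Cauchy–Schwarz, the sets $\{\bar\theta\in\mathcal H_0\}$ and $\{\bar\theta\in\mathcal H_1\}$ are at least $d_*$ apart. Hence there is a $(\pi/d_*)$-Lipschitz function $\psi:\Theta\to[0,\pi]$ equal to $0$ on the first and $\pi$ on the second. It has zero loss, and almost everywhere
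$$\sum_s\lambda_s\omega_s^{-2}|\nabla_s\psi|^2\le(\pi/d_*)^2 .$$

To obtain a channel, replace $\psi$ by $\eta+(1-\eta)\mathbb E_U\psi(\theta')$, with $\theta'$ as in (4). The gradient bound is preserved, because $|\nabla_s\psi|^2$ is a variance under $\theta_s$ and $\mathrm{Var}_{\theta_s'}\ge(1-\eta)\mathrm{Var}_{\theta_s}$. The loss tends to zero with $\eta$.

Both arguments apply to $\kappa_1$ with $L=1$. □

For example, take binary markers with frequency $p$, and the losses $\ell(p,0)=(p-p_1)_+$ and $\ell(p,1)=(p_0-p)_+$, where $0<p_0<p_1<1$.

**Majority calls.** Let $p_0=(1-g)/2$ and $p_1=(1+g)/2$. Then $d_1=2\arcsin g$. Convexity of $\arcsin$ on $[0,1]$ gives $d_*=d_1$, so
$$\kappa(0+)=\frac\pi{2\arcsin g}.\tag{8}$$

**Rare markers.** Let $p_1=4p_0$. Then $d_1\ge2\sqrt{p_0}$. On the other hand, a stratum of mass just above $3p_0$ can switch from all zeros to all ones while the rest stays fixed. So $d_*\le3\pi p_0$, and
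$$\kappa_1(0+)\le\frac\pi{2\sqrt{p_0}},\qquad\kappa(0+)\ge\frac1{3p_0}.$$
The ratio is unbounded as $p_0\to0$. Independence is therefore not a conservative assumption for a curator who must keep the release accurate.

### 4.4 Comparison with Marker-Wise Mechanisms

A mechanism is *marker-wise* if, given the pool, the reports are independent and the law of $Y_j$ depends only on $j$ and the multiset of values of marker $j$.

**Theorem 5.** *Let $m,n\to\infty$ with $\sqrt m/n\to c\in(0,\infty)$ and $\delta\to0$. Consider $D$-accurate marker-wise mechanisms that are $(\mu,\delta)$-private for a fixed $\mu$.*

*(a) For majority calls and any $g'>g$, we have $\mu\ge c\pi/(2g')$ once $D$ is small enough.*

*(b) There are tasks on $2N$ values for which $D=1/10$ forces $\mu\ge0.8\,c\sqrt N$, although $\kappa(1/10)=o(\sqrt N)$ as $N\to\infty$.*

By (8), the factor lost in (a) is at least $(\arcsin g)/g$ as $D\to0$. This tends to $\pi/2$ as $g\to1$.

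*Proof.* The *angle* between two laws is the angle between their square roots. Let $h_j$ be the largest angle between the laws of $Y_j$ on neighboring columns of sizes $n-1$ and $n$. Assembling these columns gives neighboring pools whose output laws $P,P'$ have affinity
$$\prod_j\cos h_j\le e^{-\sum_jh_j^2/2}.$$
The affinity equals $\frac14\int_0^\infty y^{-3/2}\big(\sum\min(P',yP)\big)dy$. By privacy, the inner sum is at least its value for two unit Gaussians at distance $\mu$, minus $\delta$. Fatou's lemma bounds the affinity below by $e^{-\mu^2/8}-o(1)$. Hence
$$\sum_jh_j^2\le\mu^2/4+o(1).\tag{9}$$

(a) Take $g<g''<\min(g',1)$ and two columns with frequencies $(1\mp g'')/2+O(1/n)$. They are joined by $2g''n+O(1)$ alternating removals and additions. Apply accuracy to the two pools that repeat one of these columns at every marker. The angle between the two report laws, averaged over $j$, must tend to $\pi/2$ as $D\to0$. The triangle inequality, Cauchy–Schwarz and (9) give the claim.

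(b) Let $\mathcal X=\{1,\dots,N\}\times\{0,1\}$ and $\mathcal A=\mathcal X\cup\{\perp\}$. For $\mathbf b\in\{0,1\}^N$, let $P_{\mathbf b}$ be uniform on the points $(k,b_k)$. Set
$$\ell(P,a)=\sum_{\mathbf b}\big(1-2N\,\mathrm{TV}(P,P_{\mathbf b})\big)_+\,\mathbf 1\{a\notin\operatorname{supp}P_{\mathbf b}\}.$$
At most one $\mathbf b$ contributes for each $P$.

*Lower bound.* Let $f_j(\mathbf b)$ be the square root of the law of $Y_j$ on a column that represents $P_{\mathbf b}$ up to rounding of the counts. Opposite vertices $\mathbf b$ and $\mathbf 1-\mathbf b$ have disjoint supports. So accuracy makes the average of $\|f_j(\mathbf b)-f_j(\mathbf 1-\mathbf b)\|$, over $j$ and uniform $\mathbf b$, at least $0.8-o(1)$.

Enflo's inequality for Hilbert-valued functions on the cube states that
$$\mathbb E\|f_j(\mathbf b)-f_j(\mathbf 1-\mathbf b)\|^2\le\sum_k\mathbb E\|f_j(\mathbf b)-f_j(\mathbf b\oplus e_k)\|^2 .$$
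The right-hand side is at most $N(2\lceil n/N\rceil h_j)^2$. With (9), this gives $\mu\ge0.8\,c\sqrt N$.

*Upper bound.* Fix a large integer $I$, put $t=I^{-I-1}$, and let $N\ge3/t$. Fix a scenario and $\lambda$ as in (2). For some $v\in\{I,I^2,\dots,I^I\}$, the strata with $\lambda_s/\omega_s\in(v,Iv]$ have total $\lambda$-weight at most $1/I$.

Keep the strata with $\lambda_s/\omega_s\le Iv$. The others have total $\omega$-weight at most $1/(Iv)$. Put
$$z_k=N\sum_{s\text{ kept}}\omega_s\theta_s(k,1).$$
If $\mathrm{TV}(\bar\theta,P_{\mathbf b})\le t$, then $\sum_k|z_k-b_k|\le N(2t+1/(Iv))\le3N/(Iv)$. Hence
$$\#\{k:|z_k-b_k|\ge1/3\}\le9N/(Iv).\tag{10}$$

Let $\chi$ be a fixed smooth function equal to $0$ below $1/3$ and to $\pi/2$ above $2/3$. Let $\tilde d$ be a mollification of $\min_{\mathbf b}\mathrm{TV}(\cdot,P_{\mathbf b})$ with error at most $t/10$. Report $\perp$ with probability $\sin^2\chi(\tilde d(\bar\theta)/t)$. Otherwise draw $k$ uniformly, and report $(k,1)$ with probability $\sin^2\chi(z_k)$ and $(k,0)$ with the remaining probability.

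Wherever the loss can be positive, $\perp$ is never reported. By (10), the loss is then at most $9/I$.

By the chain rule for Fisher information, the first stage contributes $O(t^{-2})$ to $\sum_s\lambda_sJ_s$. The second stage is reached only within distance $t$ of some $P_{\mathbf b}$. There its integrand is at most
$$O(N)\sum_{s\text{ kept}}\lambda_s\sum_{k:\,1/3<z_k<2/3}\theta_s(k,1)\le O(N)\Big(\frac1I+v\cdot\frac9{Iv}\Big)=O(N/I).$$
The two terms come from the strata with $\lambda_s/\omega_s>v$ and $\lambda_s/\omega_s\le v$, respectively. Mixing in a little of the uniform law makes the channel positive without raising any $J_s$. So $\kappa(1/10)^2=O(N/I+t^{-2})$, and $I$ is arbitrary. □

## 5. RELATED WORK

Homer et al. [15] introduced the attack on allele frequencies, and Sankararaman et al. [19] analyzed the likelihood-ratio test. Backes et al. [4] treated real-valued markers and raised the questions about noise and correlation studied here. Azize and Basu [3] compute the asymptotic power against exact, noisy and subsampled means of independent markers. These works analyze particular mechanisms, whereas we optimize over all of them.

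Fingerprinting arguments give lower bounds against all mechanisms, up to constant or logarithmic factors. They were developed by Bun, Ullman and Vadhan [7], Steinke and Ullman [21], and Dwork et al. [12], and extended in [8, 18]. Differentiating (6) is the basic step of that literature.

The closest precursor of Definition 2 is the work of Huang and Moulin [16]. They obtain the large-coalition capacity of binary fingerprinting from a Fisher-information game. Their value corresponds to the limit $\kappa=1$ of (8) as $g\to1$. Their coalitions have independent, identically distributed codewords. Worst-case differential privacy for general tasks requires both the strata and the mechanism of Section 4.

On the defense side, Kairouz, Oh and Viswanath [17] and Dong, Roth and Su [9] determine how given privacy guarantees compose. Alghamdi et al. [1, 2] optimize a scalar mechanism for repeated use, which leads to minimizing Fisher information at small sensitivity. Optimality of Gaussian noise among additive mechanisms in high dimension is studied in [10, 22].

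Bun, Nissim and Stemmer [6] study the cost of solving many learning tasks on the same people. The sparse vector technique and private multiplicative weights [11] beat composition when few queries are significant or the data universe is small. Theorem 5 assumes neither. We know of no earlier determination of the optimal constant for general tasks on arbitrary pools.

Our mechanism builds on the individual privacy accounts of Feldman and Zrnic [14]. Their charges are worst-case over the other records. Ours depend on the actual pool, which is why audits are needed. The potential argument follows the idea of Blackwell approachability [5]. Smith and Thakurta [20] used Brownian motion to analyze adaptive Gaussian composition.

## 6. CONCLUSION AND FUTURE WORK

For a fixed continuous task, and in the regime of Theorem 1, the best attack and the best defense meet at $z_\alpha+z_{1-\beta}=(\kappa(D)+o(1))\sqrt m/n$. To first order, stratified populations are the worst case, additive scores suffice for the attacker, and adaptive choice of markers costs nothing. The optimal defense can gain an unbounded factor by coordinating across markers.

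Our results are asymptotic, and the rules in Lemma 2 come from a compactness argument. Explicit rules and convergence rates would be needed for pools of a few hundred people. It also remains open to bound the number of strata needed to approximate $\kappa$, to treat the maximum loss over markers, and to close the factor of two in Corollary 1.
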